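# Minimum Cost Flows in Linear Time per Scale on Non-Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Kaplan, Hed and Tarjan showed that cost scaling finds a minimum cost flow with unit capacities in $O(\min(m^{1/2},n^{2/3})\,m\log(nC))$ time, where $C$ bounds the integer arc costs. We remove the factor $\min(m^{1/2},n^{2/3})$ on graphs with $m\ge n^{1+\epsilon}$. For every fixed $\epsilon>0$ we give a Las Vegas algorithm that runs in $O((m+n^{1+\epsilon})\log(nC))$ expected time on a word RAM. It allows polynomially bounded integer capacities. The recent near-linear algorithm of Wice spends polylogarithmic time per arc in each scale, whereas on non-sparse graphs ours spends amortized constant time. For weighted bipartite matching we obtain $O((m+r^{1+\epsilon})\log(rC))$ expected time, where $r$ is the number of vertices on the smaller side.

**Keywords and phrases** minimum cost flow, unit capacity, bipartite matching, scaling, random sampling

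## 1 Introduction

In the *minimum cost flow (MCF)* problem we seek a cheapest circulation in a directed graph with $n$ vertices and $m$ arcs. Capacities are integers at most $U$, and costs are integers of absolute value at most $C\ge 2$. The case $U=1$ *(UMCF)* includes *weighted bipartite matching (WBM)*, the *assignment* and *imperfect assignment* problems *(AS, IAS)*, and *single source shortest paths (SSSP)* with negative costs.

Gabow and Tarjan [11] solved UMCF in $O(\min(m^{1/2},n^{2/3})\,m\log(nC))$ time. Goldberg, Kaplan, Hed and Tarjan [13] obtained this bound from the general cost scaling method of [14]. They also proved $O(\sqrt n\,m\log(nC))$ for unit vertex capacities and $O(\sqrt r\,m\log C)$ for WBM with $r$ vertices on the smaller side.

Interior point methods have since lowered the exponent. For polynomially bounded data they gave $\tilde O(m^{10/7})$ [10] and $m^{4/3+o(1)}$ [1] for UMCF, and then $\tilde O(m+n^{1.5})$ [5] and $m^{1+o(1)}$ [8, 4] for MCF. A combinatorial $n^{2+o(1)}$ algorithm appears in [15]. The fastest published algorithm we know of is due to Wice [22] and takes $m\log^{O(1)}(nCU)$ expected time. It makes $O(\log^2(nCU))$ calls to a subroutine that costs a further polylogarithmic factor per arc.

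We show that a scale can be done in linear time when the graph is not sparse.

**Theorem 1.** *Fix $\epsilon\in(0,1]$, and suppose that $m$ and $U$ are at most $n^{O(1)}$. There is a Las Vegas word RAM algorithm that finds an integral minimum cost circulation, and integer potentials certifying it, in $O((m+n^{1+\epsilon})\log(nC))$ expected time.*

Section 5 derives the following expected time bounds.

- $O((m+n^{1+\epsilon})\log(nC))$ for UMCF, unit vertex capacities, AS and IAS.
- $O((m+r^{1+\epsilon})\log(rC))$ for WBM.
- $O((m+n^{1+\epsilon})\log(nC))$ for SSSP. The specialized algorithms [3, 6, 19] have an additional factor of at least $\log n$ on $m$ in their bounds.

For $\epsilon<1/2$ these improve the bounds of [13] at every density. They improve on [22] when $m\ge n^{1+\epsilon}$, but not on very sparse graphs. The hidden constants depend on $\epsilon$ and are large.

We minimize a barrier function of the vertex potentials using the min-ratio cut data structure of van den Brand et al. [4]. An operation on it costs $n^{o(1)}$, so we show it only a small part of the graph. Each arc is routed over a constant number of *links*, and is rescanned only when one of its links has moved. Between rescans its flow is out of date, which can raise the barrier function. We offset the rise by attaching *dampers* to a random sample of the arcs. The algorithm's moves depend on the sample, but they have such a short description that a union bound covers all of them.

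Several ingredients come from earlier work. Descending a dual barrier along cuts is from [4], and lazy updates in dense graphs are central to [5]. From Wice [22] we take three ideas: fixing coordinates for a whole scale, measuring error in both primal and dual terms, and comparing with a target shifted slightly towards the starting point. Our routing combines spanner-style clustering [2] with min-wise hashing [7], and its guarantee is of the kind studied by Räcke [21]. The sampling argument is in the spirit of [9, 20].

Section 3 describes the scaling framework, and Section 4 implements one scale.

## 2 Definitions and Notation

We allow parallel arcs. Loops and arcs of capacity zero are handled trivially, so we assume there are none. A *circulation* $f$ satisfies $0\le f(e)\le u(e)$ and flow conservation. An arc $e$ is *residual* if $f(e)<u(e)$, and its reversal, of cost $-c(e)$, is residual if $f(e)>0$.

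For potentials $p$, the *reduced cost* of an arc is $c_p(v,w)=c(v,w)-p(v)+p(w)$. We say that $p$ *certifies* $f$ if no residual arc has negative reduced cost. A circulation is optimal exactly when some $p$ certifies it, and such a $p$ certifies every optimal circulation.

Words have $\Omega(\log(nC))$ bits. Arithmetic on a word and drawing a random word take constant time. Constants may depend on $\epsilon$ and on the exponent bounding $m$ and $U$. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by [14]. Let $M=m+n^{1+\epsilon}$.

For a *scale* $\mu>0$, let $\rho_e=u(e)c_p(e)/\mu$. Write $\rho^+=\max(\rho,0)$ and $\rho^-=\max(-\rho,0)$, and define
$$\psi(\rho)=\rho^--\ln(2+|\rho|),\qquad \xi(\rho)=-\psi'(\rho)=\frac12\Big(1-\frac{\rho}{2+|\rho|}\Big).$$
The function $\psi$ is convex, and $\xi(\rho_e)$ is the fraction of its capacity that $e$ tentatively carries. We have $\xi(-\rho)=1-\xi(\rho)$, and $\xi(\rho)=1/(2+\rho)$ for $\rho\ge0$.

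For $x\in[0,1]$ let
$$\mathrm{gap}(x,\rho)=x\rho^++(1-x)\rho^-=x\rho+\rho^-.$$
This is at least $\min(x,1-x)|\rho|$. Every circulation $f$ satisfies
$$\sum_e \mathrm{gap}\big(f(e)/u(e),\rho_e\big)=\mathrm{cost}(f)/\mu+\sum_e\rho_e^-. \tag{1}$$

## 3 Scaling Framework

Until Section 3.2 we assume $C=n^{O(1)}$. We prepare the input in two steps. First we add a Hamiltonian cycle of unit capacity arcs of cost $nC+1$. This makes the graph strongly connected, and no optimal circulation uses the new arcs.

Second, we isolate an optimum as in [17]. With $J=10mU$, we replace $c(e)$ by $n(J+1)c(e)+\chi(e)$, where the $\chi(e)$ are independent and uniform in $\{1,\dots,J\}$. From now on $c$ and $C$ refer to the new costs.

**Lemma 2.** *With probability at least $9/10$ there is a unique optimal circulation $f^*$. In this case $f^*$ is integral, and the* free *arcs, those with $0<f^*(e)<u(e)$, form a forest. Moreover, $f^*$ is certified by potentials $p^*$ of magnitude $n^{O(1)}$ with $|c_{p^*}(e)|\ge1/n$ on every other arc.*

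*Proof.* As a function of $\chi(e)$, the optimal cost is concave and piecewise linear with integer slopes in $[0,u(e)]$. So it has at most $U$ breakpoints. If two optima differ on $e$, then $\chi(e)$ is a breakpoint. This happens for some $e$ with probability at most $mU/J$.

A unique optimum is a vertex of the flow polytope, so it is integral and its free arcs form a forest. Every simple residual cycle costs at least 1, except for a free arc followed by its reversal. Subtracting $1/n$ from each residual arc that comes from a non-free arc therefore creates no negative cycle. Negated shortest path distances for these costs give $p^*$. ∎

Assume that the optimum is unique. Let $x_e^*=f^*(e)/u(e)$ and $\rho^*_e=u(e)c_{p^*}(e)/\mu$, so that $\mathrm{gap}(x^*_e,\rho^*_e)=0$. The analysis measures the *error* $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=\sum_e\mathrm{gap}(\xi(\rho_e),\rho_e^*),\qquad \Phi_2=\sum_e\mathrm{gap}(x_e^*,\rho_e).$$
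It also measures the *energy*
$$\Psi=\Phi_2-\sum_e\ln(2+|\rho_e|)=\mathrm{cost}(f^*)/\mu+\sum_e\psi(\rho_e).$$

Algorithm 1 uses powers of two $\mu_0$ and $\mu_1$. We take $\mu_0=n^{O(1)}$ large enough that $\Phi\le M$ at $p=0$. We take $\mu_1$ to be the largest power of two not exceeding $1/(4nUM^4)$. There are $O(\log n)$ scales.

**Algorithm 1** The scaling loop.
```
p ← 0
for μ = μ0, μ0/2, ..., μ1 do p ← REFINE(p, μ)
round p (Section 3.1)
```

**Lemma 3.** *For all $p$ and all $\mu\in[\mu_1,\mu_0]$,*
$$\sum_e|\rho_e|\le n^{O(1)}(\Phi_2+1)\qquad\text{and}\qquad \Phi_2/2-O(m\log n)\le\Psi\le\Phi_2.$$

*Proof.* For each arc, send $1/(2m)$ units around a simple cycle through it. The resulting circulation has all values in $[1/(2m),1/2]$. Comparing it with $f^*$ in (1) gives $\sum_e|\rho_e|/(2mU)\le\Phi_2+2mUC/\mu$. Hence $\sum_e\ln(2+|\rho_e|)\le m\ln(\Phi_2+1)+O(m\log n)\le\Phi_2/2+O(m\log n)$. ∎

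Section 4 proves the next lemma. A superscript $0$ denotes a value at the start of a call to `refine`.

**Lemma 4.** *There is a constant $A$ with the following property. If $\Phi_2^0\le n^{O(1)}$, then a call to `refine` is* good *with probability at least $1-1/n$, and:*

1. *A good call ends with $\Psi\le\Psi^0+AM$ and takes $O(\Psi^0-\Psi+2AM)$ time.*
2. *At the end of the call, $\mathbb E[\Phi\cdot\mathbf 1_{\rm good}]\le\Phi^0/8+O(M)$.*

**Lemma 5.** *With probability at least $3/4$, the loop of Algorithm 1 takes $O(M\log n)$ time and ends with $\Phi\le M^2$.*

*Proof.* Halving $\mu$ doubles $\rho$, $\rho^*$ and $\Phi_2$, so it increases $\Psi$ by at most $\Phi_2$. Since $\xi(2\rho)\le2\xi(\rho)$, and likewise for $1-\xi$, it multiplies $\Phi$ by at most four.

By Lemmas 3 and 4, a good call followed by a halving turns $\Phi_2$ into at most $4\Phi_2+O(M\log n)$. So $\Phi_2$ remains $n^{O(1)}$, and all calls are good with probability $1-o(1)$.

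Count each quantity as zero once a call has failed to be good. The errors at the start of consecutive calls satisfy $\mathbb E\Phi^0_{i+1}\le\mathbb E\Phi^0_i/2+O(M)$. Thus the expected error is $O(M)$ at the start and end of every call.

The energy starts at most $M$ and never falls below $-O(m\log n)$. The halvings increase it by $O(M\log n)$ in expectation. The time bounds of Lemma 4 therefore telescope to $O(M\log n)$ in expectation. Markov's inequality completes the proof. ∎

### 3.1 Rounding

Suppose that $\Phi\le M^2$ at scale $\mu_1$. A free arc has $\min(x^*_e,1-x_e^*)\ge1/U$, so $|\rho_e|\le UM^2$. An arc with $f^*(e)=0$ has $\rho_e^*\ge4UM^4$. Hence $\xi(\rho_e)\le1/(4UM^2)$, which gives $\rho_e>UM^2$. Symmetrically, a saturated arc has $\rho_e<-UM^2$. We can thus classify all arcs and recover $f^*$ on the forest by conservation.

Every residual arc of $f^*$ has $c_p>-1$. For the original costs, the potentials $y=p/(n(J+1))$ therefore give every residual arc a reduced cost greater than $-1/n$. Add a constant to $y$ so that all its fractional parts lie in $[0,1-1/n]$; the constant is found by sorting. Then $\lfloor y\rfloor$ gives residual arcs integer reduced costs greater than $-1$, so it certifies $f^*$.

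We run the whole procedure with a time limit of $O(M\log n)$, check the circulation and its certificate, and repeat on failure. This proves Theorem 1 for $C=n^{O(1)}$.

### 3.2 Large Costs

For general $C$ we scale costs in base $n$, solving for $\lfloor c/n^i\rfloor$ with decreasing $i$. Suppose integer potentials $p$ certify $f$ for index $i+1$. For index $i$, the potentials $np$ give all residual arcs reduced cost greater than $-n$.

We solve MCF in the residual graph with these reduced costs capped at $n^2$. A simple cycle through a capped arc has positive cost, so the optimum puts no flow on capped arcs. Its certificate therefore remains valid without the cap. There are $O(1+\log C/\log n)$ rounds, each taking $O(M\log n)$ expected time. Theorem 1 follows.

## 4 Refining in Linear Time

Let $B$ be the least power of two that is at least $n^{\epsilon/20}$. We use the constants
$$K=\lceil20/\epsilon\rceil,\quad k=2K,\quad \Gamma=5^{K+1},\quad \theta=1/256,\quad L=2048k^2/\theta^2,$$
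$$\sigma=8k\tau,\qquad \eta=(2L+1)\tau.$$
Here $\tau$ is a constant power of two, small enough that $4\Gamma\eta\le\theta$ and $512\sigma\le\theta^2$.

A call starts from potentials $p^0$ and maintains the change $q=p-p^0$. For $e=(v,w)$ let $\lambda_e=2+|\rho^0_e|$. The *length* $\ell_e$ is the largest power of two not exceeding $\mu\lambda_e/u(e)$. By Lemma 3 there are $O(\log n)$ distinct lengths. Define
$$z_e=\frac{q(w)-q(v)}{\ell_e},\qquad h_e=\frac{u(e)\ell_e}{\mu}.$$
Then $\rho_e=\rho^0_e+h_ez_e$ and $\lambda_e/2<h_e\le\lambda_e$.

### 4.1 Routing

A *link* $a$ is a labeled ordered pair $(v,w)$ of vertices, with a length $\ell_a$. It need not be an arc. Let $t_a=(q(w)-q(v))/\ell_a$.

We give each arc $e$ a *route* $P_e$, a walk from its tail to its head along distinct links of length $\ell_e$. Thus $z_e=\sum_{a\in P_e}t_a$. The *load* $n_a$ is the number of routes containing $a$.

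We build routes from both ends in $K$ rounds. An unfinished arc has a *hole*, the pair of vertices still to be joined, and a *type*. Initially these are its endpoints and its length. Each round has three steps.

1. Finish the arcs whose hole has equal ends. For each type and each unordered pair, count the arcs with that hole, and append $\lfloor\log_2(\text{count})\rfloor$ to their type. The holes of each new type form a simple undirected graph.
2. If an end of a hole has degree less than $B^2$ in this graph, use the hole as a link and finish its arcs.
3. Rank the vertices uniformly at random. In each graph of step 1, let $b(v)$ be the neighbor of $v$ of least rank. Every remaining arc with hole $(v,w)$ receives the links $(v,b(v))$ and $(b(w),w)$. Its new hole is $(b(v),b(w))$.

Links are labeled by round, type, and which of these three roles they play.

**Lemma 6.** *The construction takes $O(M)$ time and creates at most $nB^3$ links. Routes have at most $k$ links, and all arcs are finished with probability $1-n^{-\omega(1)}$. For every fixed $q$,*
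$$\mathbb E\sum_a n_a|t_a|\le\Gamma\sum_e|z_e|.$$

*Proof.* Radix sorting implements a round in $O(m+n)$ time. There are polylogarithmically many types, and each creates $O(nB^2)$ links in a round.

Consider a graph of step 1 with $N$ vertices. A vertex of degree at least $B^2$ has a neighbor among the $\lfloor N/B\rfloor$ vertices of least rank, except with probability $e^{-B/2}$. So with the stated probability, the graphs of round $i$ have at most $n/B^{i-1}$ vertices. In round $K$ all degrees are then below $B^2$.

Let $S$ be the sum of $|q(v)-q(w)|/\ell_e$ over the holes $(v,w)$ of the unfinished arcs at the start of a round. Step 2 contributes at most $S$ to $\sum_a n_a|t_a|$. Within one graph the counts differ by less than a factor of two, and $b(v)$ is a uniformly random neighbor of $v$. Each hole has two ends, so step 3 contributes at most $4S$ in expectation. By the triangle inequality, the next value of $S$ is at most $5S$ in expectation. Summing over the rounds proves the bound. ∎

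### 4.2 Descent Along Cuts

We use the following result with detection threshold one. It is also restated in [18].

**Theorem 7** ([4, Definition 5.2 and Theorem 5.4]). *Consider an undirected graph of size $n^{O(1)}$, with edge weights $\omega\in[n^{-O(1)},n^{O(1)}]$, a polynomially bounded vertex vector $g$ summing to zero, and vertex potentials $q$. For some $\alpha=n^{o(1)}$, a deterministic data structure supports the following in $n^{o(1)}$ amortized time each: inserting or deleting an edge, transferring value between two entries of $g$, and reading a potential.*

*It maintains an implicit vertex set $X$, the value $g(X)$, and an upper bound $\bar\omega$ on the weight of the cut of $X$, such that*
$$\frac{g(X)}{\bar\omega}\le\frac1\alpha\min_y\frac{\sum_v g(v)y(v)}{\sum_{vw}\omega_{vw}|y(v)-y(w)|}.$$

*In the same amortized time it can add any amount in $(0,1/\bar\omega]$ to $q$ on $X$. It then reports a set of edges. This set includes every edge for which $\omega_{vw}(q(v)-q(w))$ has changed by at least one since the edge was inserted or last reported. After $T$ such additions, it has reported $Tn^{o(1)}$ edges in total.*

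A *term* $j$ has a variable $d_j=\beta_j(q(w)-q(v))+\text{const}$ with $\beta_j>0$, a differentiable convex function $F_j(d_j)$, and a *tolerance* $\gamma_j>0$.

To *refresh* a term, we read the current value $d_j^\circ$ of its variable, fix $\gamma_j$, and store an estimate $s_j$ of $F_j'(d^\circ_j)$. We then reinsert its edge $vw$ with weight $\beta_j\gamma_j/B$. The term contributes $\beta_js_j$ to $g(w)$ and $-\beta_js_j$ to $g(v)$. It is *valid* if
$$|F'_j(d)-s_j|\le4\gamma_j/B\quad\text{whenever}\quad|d-d_j^\circ|\le2B/\gamma_j.$$

If $g(X)/\bar\omega\le-B/\alpha$, we take a *step*. We add to $q$ on $X$ the largest power of two not exceeding $1/\bar\omega$, and refresh the reported terms. Otherwise we stop.

**Lemma 8.** *Suppose all terms are valid whenever we decide to step or stop. Then $|d_j-d_j^\circ|\le2B/\gamma_j$ at all times. The sum $\sum_jF_j$ decreases throughout each step, in total by at least $B/(4\alpha)$. When we stop, every change of potentials, with induced changes $\Delta_j$ in the variables, satisfies*
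$$\sum_j\big(F'_j(d_j)\Delta_j+2\gamma_j|\Delta_j|\big)\ge0. \tag{2}$$

*Proof.* Before a step each variable is within $B/\gamma_j$ of $d^\circ_j$, and the step moves it by at most $B/\gamma_j$.

Since $B\ge8\alpha$, each stored slope has error at most $\gamma_j/(2\alpha)$. The derivative of the sum along the step is thus at most $g(X)+B\bar\omega/(2\alpha)\le-B\bar\omega/(2\alpha)$. The step has size at least $1/(2\bar\omega)$.

When we stop, the minimum ratio exceeds $-B$. So $\sum_js_j\Delta_j\ge-\sum_j\gamma_j|\Delta_j|$, and (2) follows from validity. ∎

### 4.3 Passive and Promoted Arcs

Each arc is *passive* or *promoted*, and promotion lasts until the end of the call. At the start we discard all links of load less than $B^{12}$ and promote the arcs that use them. This affects at most $nB^{15}$ arcs. Loads are never recomputed. We draw a sample $R$ containing each passive arc independently with probability $B^{-7}$.

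We give definitions and proofs for arcs with $\rho^0_e\ge0$. For the other arcs, replace $\rho$, $z$ and each flow fraction $x$ by $-\rho$, $-z$ and $1-x$.

**Smoothing.** Let $\kappa_e=\theta\lambda_e/2$ and
$$\xi_e(\rho)=\frac12\Big(1-\frac{\rho}{\max(2+|\rho|,\kappa_e)}\Big).$$
This equals $\xi$ outside the *window* $2+|\rho|<\kappa_e$, and $\rho_e^0$ lies outside the window. The difference $\xi_e-\xi$ is odd, and nonnegative for $\rho\ge0$. So there is a convex function $\psi_e\ge\psi$ with $\psi_e'=-\xi_e$ that equals $\psi$ outside the window. We have $\psi_e''\le1/(2\kappa_e)$ everywhere and $\psi_e''\le1/\kappa_e^2$ outside the window.

**Marks and anchors.** Each link has a *mark* $\hat t_a$, and each passive arc has an *anchor* $\bar z_e$. All start at zero. When a refresh finds $|t_a-\hat t_a|\ge\tau$, the link *snaps*: its mark moves by $\tau$ towards $t_a$.

Let $\hat z_e=\sum_{a\in P_e}\hat t_a$. When $|\hat z_e-\bar z_e|$ reaches $\sigma$, the anchor *moves* to $\hat z_e$. Write $\bar\rho_e=\rho_e^0+h_e\bar z_e$. We represent a passive arc by the tangent to $\psi_e$ at $\bar\rho_e$.

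An anchor position is *deep* if $\bar\rho_e\le\frac34\theta\lambda_e-2$. The initial position is not deep. A *dive* is a downward move to a deep position. It adds $w_e=\min(\lambda_e,B^4)$ to the *score* $Z_e$, which starts at zero. If the score reaches $B^4$, we promote the arc instead of completing the move. Thus $Z_e\le2B^4$, and an arc with $\lambda_e\ge B^4$ never has a deep anchor.

**Terms.** There are three kinds.

- *Links.* Link $a$ has tolerance $\tau n_a/4$ and function
$$g_at_a+\frac{Ln_a}2(t_a-\hat t_a)^2+\eta n_a\int_0^{t_a}\mathrm{clip}(t)\,dt.$$
Here $\mathrm{clip}$ truncates to $[-1,1]$, and $g_a=-\sum h_e\xi_e(\bar\rho_e)$, summed over the passive arcs routed through $a$. Up to a constant, $\sum_ag_at_a$ is the sum of the tangents. We call the quadratic part the *spring*.

- *Dampers.* A passive arc $e\in R$ has a term with tolerance $\tau B^7/8$. If a downward move of $e$ would be a dive, its function is
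$$\frac{S_e}2\big((\bar z_e-\sigma/4-z_e)^+\big)^2,\qquad S_e=128\,w_eB^7/\theta.$$
Otherwise its function is zero.

- *Promoted arcs.* A promoted arc has variable $\rho_e$ and function
$$\tilde\psi(\rho)=\rho^-+B^3\ln\frac{2B^3+n^{\log n}}{2B^3+|\rho|}.$$
Note that $\tilde\psi'(\rho)=-\xi(\rho/B^3)$. Let $\nu(\rho)=B^3/(2B^3+|\rho|)$. The tolerance is the power of two in $(\nu/16,\nu/8]$, with $\nu$ evaluated at the last refresh.

**Algorithm 2** One scale.
```
function REFINE(p0, μ)
    build the routes, promote the initial arcs, and draw R
    q ← 0; create and refresh all terms
    while the step rule of Section 4.2 applies do
        take a step and refresh the reported terms
    return p0 + q

function SNAP(a)              // triggered by a refresh of link a
    move the mark of a by τ
    for each passive arc e routed through a do
        update ẑ_e, and move or promote e if required
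        update g_b for every link b on the route of e
    refresh a, all changed dampers and all newly promoted arcs
    refresh each link b for which g_b has changed by more than γ_b/B
        since the last refresh of b
```

We compute slopes, including the summands of $g_a$, with enough fractional bits that rounding contributes at most $\gamma_j/B$ to the error of $s_j$.

**Lemma 9.** *All terms are valid whenever we decide to step or stop. Between snaps, every link and every passive arc satisfy*
$$|t_a-\hat t_a|\le2\tau,\qquad|z_e-\hat z_e|\le\sigma/4,\qquad|z_e-\bar z_e|\le5\sigma/4. \tag{3}$$

*Proof.* Rounding and changes in $g_a$ together contribute at most $2\gamma_j/B$ to the slope error. So validity follows if $F_j''\le\gamma_j^2/B^2$ within distance $2B/\gamma_j$ of $d_j^\circ$.

For a link, $F''\le(L+1)n_a$ and $n_a\ge B^{12}$. For a damper, $F''=O(B^{11})$ and $\gamma^2/B^2=\Omega(B^{12})$. For a promoted arc, the radius $2B/\gamma$ is at most $(2B^3+|d^\circ|)/2$. Within this radius $\nu$ stays between $2/3$ and $2$ times its refreshed value, so $F''=\nu^2/B^3=O(\gamma^2/B^3)$. The condition holds in all three cases.

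After a refresh and its snaps, a link has $|t_a-\hat t_a|<\tau$. By Lemma 8 it moves at most $2B/\gamma_a\le\tau$ before its next refresh. This gives the first inequality in (3), and the other two follow. ∎

### 4.4 Running Time

At any moment between snaps, let $T$ be the number of snaps so far and let $W$ be the sum of their loads. Then $T\le W/B^{12}$. Let $Z=\sum_eZ_e$, and let $Y$ be the total decrease in $\sum_jF_j$ achieved by steps.

We call the run *good* if the routing finishes and the following two conditions hold.

- Each remaining link lies on at most $2n_a/B^7$ routes of arcs in $R$.
- For every possible sequence of $T\ge0$ snaps, the resulting scores satisfy
$$B^7\sum_{e\in R}Z_e\ge Z/2-2B^{11}(T+1)\ln(4mn). \tag{4}$$

**Lemma 10.** *A call is good with probability at least $1-1/n$.*

*Proof.* The routing and the first condition fail with probability $n^{-\omega(1)}$, by Lemma 6 and a Chernoff bound.

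Fix the routes. A sequence of snaps, each given by a link and a direction, determines all marks, anchors, promotions and scores. These rules do not refer to $R$. For a fixed sequence, $V=\sum_{e\in R}Z_e/(2B^4)$ is therefore a sum of independent variables in $[0,1]$. Hence $\mathbb E e^{-V}\le e^{-\mathbb EV/2}$, and
$$\Pr[V\le\mathbb EV/2-s]\le e^{-s}.$$
Take $s=(T+1)\ln(4mn)$. At most $km/B^{12}\le m$ links remain, so there are at most $(2m)^T$ sequences of length $T$. Summing over all sequences bounds the probability that (4) fails by $1/(2mn)$. ∎

The *lag* of a passive arc is the amount by which $\psi_e(\rho_e)$ exceeds its tangent. A *stay* is a maximal period during which a passive arc keeps its anchor. Let $c_1=8\sigma^2/\theta^2$ and $c_2=\sigma^2/\theta$.

**Lemma 11.** *The largest lags of all stays so far sum to at most $c_1(m+W)+4c_2Z$.*

*Proof.* By (3), $|\rho_e-\bar\rho_e|\le2\sigma\lambda_e$. If the anchor is not deep, the interval between $\rho_e$ and $\bar\rho_e$ avoids the window. The lag is then at most $(2\sigma\lambda_e)^2/(2\kappa_e^2)=c_1$. There are at most $m+W$ stays.

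If the anchor is deep, then $w_e=\lambda_e$, and the lag is at most $(2\sigma\lambda_e)^2/(4\kappa_e)=2c_2w_e$. A deep stay begins with a dive or with an upward move from a deep position. Every such upward move reverses a distinct earlier dive. So $e$ has at most $2Z_e/w_e$ deep stays. ∎

**Lemma 12.** *In a good call, at every moment between snaps, all $|\rho_e|$ are $n^{O(1)}$ and*
$$Y+c_1W/2+3c_2Z\le\Psi^0-\Psi+O(M). \tag{5}$$

*Proof.* Suppose first that $|\rho_e|\le n^{\log n}$ has held so far for all arcs. In this range $\psi\le\tilde\psi\le\psi+O(B^3\log^2n)$.

Let $\mathcal E$ be the sum of $\mathrm{cost}(f^*)/\mu$, the tangents, the nonlinear parts of the link terms, the dampers, and the promoted terms. Between snaps, $\mathcal E$ differs from $\sum_jF_j$ by a constant. Initially $\mathcal E\le\Psi^0+O(nB^{18}\log^2n)=\Psi^0+O(M)$. At all times, $\Psi$ is at most $\mathcal E$ plus the current lags. The changes in $\mathcal E$ are as follows.

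- Steps decrease it by $Y$.
- A snap of link $a$ decreases its spring by at least $Ln_a\tau^2/2=2c_1n_a$.
- Ending a stay increases $\mathcal E$ by at most the lag, plus $O(B^3\log^2n)$ if the arc is promoted. There are at most $Z/B^4$ such promotions, so the extra amounts sum to $o(Z)$.
- After a move, $|z_e-\bar z_e|\le\sigma/4$, so the damper has value zero. After a promotion it is removed. Just before a dive, $z_e\le\bar z_e-3\sigma/4$, so the damper has value at least $S_e\sigma^2/8=16c_2B^7w_e$.

By (4), the dampers decrease $\mathcal E$ by at least $8c_2Z-o(W+M)$ in total. Together with Lemma 11 this gives
$$\Psi\le\Psi^0+O(M)+c_1W+4c_2Z-Y-2c_1W-8c_2Z+o(W+Z),$$
which implies (5).

In particular $\Psi\le\Psi^0+O(M)$, and Lemma 3 gives $|\rho_e|\le n^{O(1)}$. The argument also applies in the interior of a step. By continuity, no $|\rho_e|$ ever reaches $n^{\log n}$. ∎

*Proof of Lemma 4(1).* The data structure starts with $O(nB^{15}+m/B^7)$ edges, so initialization takes $O(M)$ time. By Lemma 8 there are $O(\alpha Y/B)$ steps. Each takes $n^{o(1)}$ amortized time including its refreshes, for a total of $O(Y)$.

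A snap of link $a$ takes $O(n_a)$ time to rescan arcs. It refreshes $a$ and at most $2n_a/B^7$ dampers. Snaps thus take $O(W)$ time. Each promotion causes $O(1)$ further refreshes, for a total time of $O(Z)$.

It remains to count refreshes caused by changes in $g_b$ due to moves. A move changes $g_b$ by at most $B^4$. If $\lambda_e<B^4$, this holds because $h_e\le\lambda_e$. Otherwise both anchor positions are not deep, and the change is at most $\sigma\lambda_e^2/\kappa_e^2=O(1)$. Since $\gamma_b/B\ge B^{10}$, there are $O(W/B^6)$ such refreshes.

The total time is $O(M+Y+W+Z)$, and (5) gives both claims. Step sizes are powers of two between $n^{-O(1)}$ and $n^{O(1)}$. So all the numbers used in a rescan fit in $O(1)$ words. ∎

### 4.5 Progress

Consider the end of a good call. We apply (2) to the change that leads to
$$q'=(1-\theta)(p^*-p^0).$$
Primes denote values at $q'$, so $\rho'_e=(1-\theta)\rho^*_e+\theta\rho^0_e$.

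For a passive arc, let $x_e=\xi_e(\bar\rho_e)$. For a promoted arc, let $x_e=\xi(\rho_e/B^3)-2\gamma_e\,\mathrm{sign}(\rho'_e-\rho_e)$.

**Lemma 13.** *For every arc, $x_e\ge\xi(\rho_e)/4$ and $1-x_e\ge(1-\xi(\rho_e))/4$. Also,*
$$\mathrm{gap}(x_e,\rho_e)\le\theta\,\mathrm{gap}(x_e,\rho_e^0)+\delta_e,$$
*where $\delta_e=2$ for a passive arc and $\delta_e=2B^3$ for a promoted arc.*

*Proof.* For a promoted arc, $2\gamma_e\le\nu(\rho_e)/2$, and $\nu(\rho_e)$ is the distance from $\xi(\rho_e/B^3)$ to $\{0,1\}$. Hence $x_e\ge\xi(\rho_e/B^3)/2\ge\xi(\rho_e)/4$, and similarly for $1-x_e$. Also $\mathrm{gap}(x_e,\rho_e)\le\frac32\nu(\rho_e)|\rho_e|\le2B^3$.

For a passive arc, $|\rho_e-\bar\rho_e|\le\kappa_e/4$. If $\bar\rho_e\le\kappa_e/2$, then $x_e\ge1/4$. Otherwise $\rho_e\ge\bar\rho_e/2$, so $\xi(\rho_e)\le2\xi(\bar\rho_e)\le2x_e$. The bound on $1-x_e$ is symmetric.

Let $y=\min(x_e,1-x_e)$. Then $\theta\,\mathrm{gap}(x_e,\rho^0_e)\ge\theta y(\lambda_e-2)\ge2y\kappa_e-1$. It suffices to show $\mathrm{gap}(x_e,\rho_e)\le2y\kappa_e+1$.

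We have $y|\bar\rho_e|\le1$ outside the window and $|\bar\rho_e|\le\kappa_e$ inside it. So if $\rho_e\bar\rho_e\ge0$, the gap is $y|\rho_e|\le1+\frac54y\kappa_e$. If the signs differ, both numbers have magnitude at most $\kappa_e/4$. Then $y\ge1/4$, and the gap is at most $\kappa_e/4\le y\kappa_e$. ∎

Write $\phi_e=\mathrm{gap}(\xi(\rho^0_e),\rho_e^*)$, so that $\sum_e\phi_e=\Phi_1^0$.

**Lemma 14.** *We have $\sum_ex_e(\rho'_e-\rho_e)\le Q$, where*
$$Q=\eta\sum_an_a(2|t'_a|+1)+\frac{512\sigma}{\theta}B^7\sum_{e\in R}\phi_e.$$
*Moreover, $\mathbb EQ\le2\theta\Phi^0+O(m)$.*

*Proof.* In (2), the linear parts of the link terms and the promoted terms with their tolerances contribute exactly $-\sum_ex_e(\rho'_e-\rho_e)$. We bound the remaining contributions from above.

Charge the tolerance of each damper to the links of its route, using $|z'_e-z_e|\le\sum_{a\in P_e}|t'_a-t_a|$. In a good call, link $a$ is charged at most $\frac12\tau n_a|t'_a-t_a|$. Its own tolerance contributes the same amount, and its spring contributes at most $2L\tau n_a|t'_a-t_a|$. Including the clipped part, link $a$ contributes at most
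$$\eta n_a\big(|t'_a-t_a|+\mathrm{clip}(t_a)(t'_a-t_a)\big)\le\eta n_a(2|t_a'|+1).$$

The slope of a damper lies in $[-S_e\sigma,0]$ by (3). If it is nonzero, then
$$\rho_e\le\bar\rho_e\le(\tfrac34\theta+\sigma)\lambda_e-2\le\theta\rho^0_e.$$
Therefore $\rho_e-\rho'_e\le(\rho^*_e)^-\le2\phi_e$, because $\xi(\rho^0_e)\le1/2$. The damper contributes at most $2S_e\sigma\phi_e/h_e\le512\sigma B^7\phi_e/\theta$. This proves the first claim.

The vector $q'$ does not depend on the random choices of this call. Also $|z'_e|\le2(|\rho^*_e|/\lambda_e+1)\le2(\phi_e+1)$. By Lemma 6, the first sum in $Q$ has expectation at most $4\Gamma\eta\Phi^0+O(m)$. The second has expectation at most $512\sigma\Phi^0/\theta$. Both coefficients of $\Phi^0$ are at most $\theta$. ∎

*Proof of Lemma 4(2).* Since $f^*$ is a circulation, $\sum_ex^*_e(\rho'_e-\rho_e)=0$. We subtract this from the inequality of Lemma 14 and use $(x-x^*)\rho=\mathrm{gap}(x,\rho)-\mathrm{gap}(x^*,\rho)$. This gives
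$$(1-\theta)\sum_e\mathrm{gap}(x_e,\rho^*_e)+\Phi_2\le\theta\Phi_2^0+Q+\sum_e\big(\mathrm{gap}(x_e,\rho_e)-\theta\,\mathrm{gap}(x_e,\rho^0_e)\big).$$

By Lemma 13, the left side is at least $\Phi/5$ and the last sum is at most
$$2m+2B^3(nB^{15}+Z/B^4).$$
By (5) and Lemma 3, $Z=O(\Phi^0+M\log n)$. So the last sum is at most $\theta\Phi^0+O(M)$.

As $Q\ge0$, taking expectations gives $\mathbb E[\Phi\cdot\mathbf 1_{\rm good}]\le20\theta\Phi^0+O(M)\le\Phi^0/8+O(M)$. ∎

## 5 Special Cases

The reductions of WBM, AS and IAS to MCF in [13, Section 5] add two vertices and $O(n)$ arcs, and multiply $C$ by at most $n$. Vertex capacities are handled by splitting each vertex. Theorem 1 therefore applies to all of these problems.

### 5.1 Shortest Paths

Give every arc capacity one and apply Theorem 1. If the optimal cost is negative, the graph has a negative cycle. Otherwise the zero circulation is optimal, so the returned potentials make all reduced costs nonnegative. Dijkstra's algorithm then finishes in $O((m+n)\log n)$ time.

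### 5.2 Weighted Bipartite Matching

Let the two sides be $V_1$ and $V_2$, with $r=|V_1|\le|V_2|$, and assume there are no isolated vertices. We shrink $V_2$ by sampling and filtering, following the pattern of [16, 12].

**Theorem 15.** *For fixed $\epsilon\in(0,1]$, WBM can be solved in $O((m+r^{1+\epsilon})\log(rC))$ expected time.*

*Proof.* A standard exchange argument lets us keep only the $r$ heaviest edges at each vertex of $V_1$. Linear-time selection finds them. After removing isolated vertices, $|V_2|\le\min(m,r^2)$.

For $S\subseteq V_2$, let $w(S)$ be the maximum weight of a matching between $V_1$ and $S$. Sample $S$ at rate $\pi=r^{-\epsilon/3}$ and compute an optimal matching $N$ for it. Let
$$I=\{v\notin S: w(S\cup\{v\})>w(S)\}.$$
A vertex $v$ lies in $I$ exactly when adding it creates a negative residual cycle. Such a cycle passes through $v$ and then the sink of the flow network. So one run of Dijkstra's algorithm from the sink, using the certifying potentials, determines $I$.

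At most $r$ vertices $v\in S$ satisfy $w(S\setminus\{v\})<w(S)$, since $N$ covers each of them. Pairing $S$ with $S\cup\{v\}$ gives $\mathbb E|I|\le r/\pi$. We resample if $|S|>4\pi|V_2|$ or $|I|>4r/\pi$. An attempt succeeds with probability at least $1/2$.

Next we solve WBM on $V_1$, $I$, and the vertices covered by $N$. To see that this is optimal, take a maximum weight matching $N^*$ closest to $N$. Suppose it covers a vertex $v\in V_2\setminus I$ that $N$ does not cover. Let $P$ be the path of $N\triangle N^*$ starting at $v$. All other vertices of $V_2$ on $P$ are covered by $N$. Thus $N\triangle P$ is a matching between $V_1$ and $S\cup\{v\}$, and it is no heavier than $N$. Then $N^*\triangle P$ is optimal and closer to $N$, a contradiction.

We apply Theorem 1 with exponent $\epsilon/6$ to both instances. The first has $n_1=O(r+\pi|V_2|)=O(r^2)$ vertices, so $n_1^{1+\epsilon/6}=O(m+r^{1+\epsilon})$. The second has $n_2=O(r^{1+\epsilon/3})$ vertices, so $n_2^{1+\epsilon/6}=O(r^{1+\epsilon})$. ∎
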